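# An Approximation Scheme for Dynamic Economic Dispatch with Valve-Point Effects and a Bounded Number of Ramp Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ramp limits couple the economic load dispatch problem with valve-point effects across time as well as across units. Existing global methods have no polynomial running-time bound when the fleet and the horizon both grow. We study the lossless problem with $n$ units, $T$ periods, and time-independent costs and limits. A *ramp class* consists of units that have the same ratio of up- to down-ramp limit and that cross their operating ranges in comparable times. We present a method, Sorted Band Averaging (SBA), that returns an exactly feasible dispatch and a lower bound on the global optimum. The dispatch cost exceeds the bound by at most $\varepsilon KCnT$, where $K$ is a Lipschitz constant of the costs and $C$ is the largest operating range. For fixed $\varepsilon$ and a fixed number of ramp classes, the running time is polynomial. If every unit has equal up- and down-ramp limits, it is quasi-polynomial for fixed $\varepsilon$ with no restriction on the classes. No spare capacity is assumed. Unless P = NP, the time cannot be made polynomial in $1/\varepsilon$, even with one class, and no polynomial-time scheme exists if the ramp limits may vary with time.**

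***Index Terms*—approximation scheme, duality gap, dynamic economic dispatch, global optimization, ramp limits, valve-point effect.**

## I. Introduction

The economic load dispatch problem (ELDP) asks how a fleet of generators should share a demand at least cost. The valve-point effect (VPE) adds a nonsmooth ripple to each cost curve [2] and creates many local minima. Absil, Sluysmans, and Stevens [1] showed that the static ELDP with VPE can nevertheless be solved to any accuracy, with a lower bound that certifies the answer. They view the static problem as a building block of complete dispatch models, and they leave room for heuristics on very large instances. This paper asks whether a certified solution remains affordable for a large fleet over a long horizon, with the ramp limits enforced.

Mixed-integer models of this dynamic problem appear in [3], [4], and adaptive methods with lower bounds for multi-period problems appear in [5]–[7]. None of them comes with a polynomial bound on its running time.

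The closest polynomial-time guarantees that we know of rest on the Shapley–Folkman theorem [8]–[11]. They bound the error by $T+1$ times the nonconvexity of one unit over the *whole horizon*. This is of order $T^2$, while the total cost is of order $nT$, so the guarantee is empty unless $n$ is large compared with $T$. Methods based on treewidth [12] are exponential in the width, which is unbounded here, and they satisfy the constraints only approximately. Approximate feasibility is a real obstacle: when ramp limits bind, an imbalance in one period may be impossible to repair without changing distant periods.

We give what is, to our knowledge, the first approximation scheme for the dynamic ELDP with VPE in which $n$ and $T$ are both part of the input. The model is lossless, with time-independent Lipschitz costs and time-independent limits. Let $m$ be the number of ramp classes, defined in Section II. The results are as follows.

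(i) For fixed $\varepsilon$ and $m$, SBA (Algorithm 1) runs in polynomial time and returns a feasible dispatch with a certified error of at most $\varepsilon KCnT$ (Theorem 5). This covers all fleets with symmetric ramp limits and a bounded spread of range-to-ramp ratios. With symmetric limits and an arbitrary spread, the time is quasi-polynomial (Corollary 6).

(ii) The Lagrangian duality gap, divided by $KCnT$, tends to zero as $n/m\to\infty$, uniformly in the horizon and the demand (Theorem 4). The demand may exhaust the ramping capability of the fleet.

(iii) Unless P = NP, no scheme is polynomial in $1/\varepsilon$, even for $m=1$, and no polynomial-time scheme exists for time-dependent ramp limits. The dependence on $m$ in (ii) cannot be removed (Section V).

For a large fleet, SBA solves one linear program, in which each unit holds a probability distribution of outputs in each period. It then pools the distributions of similar units, sorts the pooled mass, cuts it into bands, and gives each unit the average of one band. Sorting and averaging preserve the ramp limits and the total output, so nothing has to be repaired. The bands do not overlap, so their widths add up to about one operating range, however many units are pooled.

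Several ingredients are borrowed. Knot-based surrogates with a computable lower bound follow [1]. Monotone rearrangement is classical [13, Ch. 2]. Aggregation of exactly identical generators is studied in [14]. Proposition 1 is a standard flow-decomposition argument [15], in the spirit of the proximity results of [16]. Our contribution is the exactly feasible rounding of nonidentical units and the guarantees that follow from it.

Section II states the problem, Section III describes the method, and Section IV analyzes it. Section V shows the limits of the guarantees on three families of instances, and Section VI concludes.

## II. Problem Statement

Let $p_{i,t}$ be the output of unit $i\in\{1,\dots,n\}$ in period $t\in\{1,\dots,T\}$. The initial outputs $p_{i,0}\in[p_i^{\min},p_i^{\max}]$ are given. The usual cost model is

$$f_i(x)=a_ix^2+b_ix+c_i+d_i\,|\sin(e_i(x-p_i^{\min}))|, \tag{1}$$

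with $a_i,b_i,d_i,p_i^{\min}\ge0$ and $e_i>0$. *We assume only that each $f_i$ is $K$-Lipschitz on its operating range, for a known $K>0$.* When we specialize to (1), we take $K\ge 2a_ip_i^{\max}+b_i+d_ie_i$ for all $i$.

Given demands $D_t$ and ramp limits $R_i^+,R_i^-\ge0$, the dynamic ELDP is

$$\min_p\ f(p):=\sum_{t=1}^T\sum_{i=1}^n f_i(p_{i,t}) \tag{2a}$$

$$\text{subject to}\quad \sum_{i=1}^n p_{i,t}=D_t\quad\forall t, \tag{2b}$$

$$p_i^{\min}\le p_{i,t}\le p_i^{\max}\quad\forall i,t, \tag{2c}$$

$$-R_i^-\le p_{i,t}-p_{i,t-1}\le R_i^+\quad\forall i,t. \tag{2d}$$

We assume that (2) is feasible, which a linear program can check, and we write $\check f$ for its optimal value. All data are rational. The costs can be evaluated to any given number of bits in polynomial time.

Put $C_i=p_i^{\max}-p_i^{\min}$, $C=\max_iC_i$, and $W_i=R_i^++R_i^-$. We assume $C_i>0$ and $W_i>0$. Two feasible dispatches differ in cost by at most $KCnT$, and we measure errors on this scale. If the optimal cost per unit and period is at least $cKC$ for some $c>0$, then an error of $\varepsilon KCnT$ is a relative error of at most $\varepsilon/c$.

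Define

$$\phi_i=R_i^+/W_i,\qquad \tau_i=C_i/W_i,$$

and let $h_i$ be the integer power of two with $h_i/2<\tau_i\le h_i$. Units with the same pair $(\phi_i,h_i)$ form a *ramp class*, and $m$ is the number of ramp classes. Units in one class may have different sizes, costs, and initial outputs. If $R_i^+=R_i^-$ for all $i$, then

$$m\le 2+\log_2\big(\max_i\tau_i/\min_i\tau_i\big). \tag{3}$$

The *normalized output* $(p_{i,t}-p_i^{\min})/W_i$ lies in $[0,\tau_i]$, and (2d) says that its increments lie in $[\phi_i-1,\phi_i]$. We write $y_{i,0}$ for its initial value. The *normalized cost*

$$g_i(y)=\big(f_i(p_i^{\min}+W_iy)-f_i(p_i^{\min})\big)/W_i,\qquad 0\le y\le\tau_i,$$

is $K$-Lipschitz, with $g_i(0)=0$.

## III. Proposed Approach

The accuracy is set by an integer $N\ge1$. We write $\Delta=KCnT/N$.

### A. Surrogate Problems

A *relaxed dispatch* $\mu$ is a family of finitely supported probability measures $\mu_{i,t}$ on $[p_i^{\min},p_i^{\max}]$, where $\mu_{i,0}$ is the point mass at $p_{i,0}$, subject to two conditions:

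- For every $t\ge1$, the means of $\mu_{1,t},\dots,\mu_{n,t}$ add up to $D_t$.
- For every $i$ and $t\ge1$, the measures $\mu_{i,t-1}$ and $\mu_{i,t}$ are the marginals of a measure carried by pairs $(x,x')$ with $-R_i^-\le x'-x\le R_i^+$.

Its cost is $F(\mu)=\sum_{t\ge1}\sum_i\int f_i\,d\mu_{i,t}$. Let $L$ be the infimum of $F$. Every feasible dispatch is a relaxed dispatch, so $L\le\check f$. By convex duality, $L$ is the Lagrangian bound obtained by pricing (2b); the proofs do not use this fact.

Fix any feasible dispatch $q$ and put $\delta=C/(3nTN)$. The *knots* are

$$X_{i,0}=\{p_{i,0}\},\qquad X_{i,t}=(q_{i,t}+\delta\mathbb Z)\cap[p_i^{\min},p_i^{\max}]\quad(t\ge1). \tag{4}$$

Each set has at most $3nTN+1$ points. At each knot $x$, let $\hat f_i(x)$ be a rational number within $KC/N$ of $f_i(x)$.

The *discrete surrogate* is (2) with costs $\hat f_i$ and the added constraints $p_{i,t}\in X_{i,t}$. It is a shortest path problem on a layered graph with at most $(3nTN+1)^n$ nodes per period.

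The *linear surrogate* optimizes over relaxed dispatches carried by the knots:

$$\begin{aligned}
\min_{\mu,\xi\ge0}\quad&\sum_{t=1}^T\sum_{i=1}^n\sum_{x\in X_{i,t}}\hat f_i(x)\,\mu_{i,t}(x)\\
\text{subject to}\quad&\sum_{i=1}^n\sum_{x\in X_{i,t}}x\,\mu_{i,t}(x)=D_t,\qquad \mu_{i,0}(p_{i,0})=1,\\
&\sum_{x'}\xi_{i,t}(x,x')=\mu_{i,t-1}(x),\qquad\sum_{x}\xi_{i,t}(x,x')=\mu_{i,t}(x').
\end{aligned} \tag{5}$$

Here $\xi_{i,t}(x,x')$ is defined only for knots $x\in X_{i,t-1}$ and $x'\in X_{i,t}$ with $-R_i^-\le x'-x\le R_i^+$. The number of variables is polynomial in $n$, $T$, and $N$.

### B. Quantile Background

Let $M$ be a finitely supported measure on $\mathbb R$ with total mass $S$. Its quantile function

$$Q(s)=\min\{y: M((-\infty,y])\ge s\},\qquad 0<s\le S,$$

is a nondecreasing step function. For every function $G$,

$$\int G\,dM=\int_0^S G(Q(s))\,ds. \tag{6}$$

Suppose that $M$ and $M'$ are the marginals of a measure carried by pairs $(y,y')$ with $y'\le y+c$. Then $M'((-\infty,y+c])\ge M((-\infty,y])$ for all $y$, so their quantile functions satisfy

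$$Q'\le Q+c. \tag{7}$$

### C. Rounding Along a Chain

A *chain* is a list of units, numbered here $1,\dots,r$, with a common value $\phi$ of $\phi_k$ and with *offsets* $o_k$ such that the three sequences

$$o_k,\qquad o_k+\tau_k,\qquad o_k+y_{k,0} \tag{8}$$

are nondecreasing in $k$.

Given a relaxed dispatch, let $\nu_{k,t}$ be the image of $\mu_{k,t}$ under $x\mapsto o_k+(x-p_k^{\min})/W_k$. Form the pooled measure $M_t=\sum_{k=1}^r W_k\nu_{k,t}$, and let $Q_t$ be its quantile function. Put $S_k=W_1+\dots+W_k$ and $S_0=0$. Unit $k$ receives the average of $Q_t$ over the *band* $(S_{k-1},S_k]$:

$$z_{k,t}=\frac1{W_k}\int_{S_{k-1}}^{S_k}Q_t(s)\,ds,\qquad \tilde p_{k,t}=p_k^{\min}+W_k(z_{k,t}-o_k). \tag{9}$$

### D. Choice of the Chains and Algorithm Statement

Consider a ramp class with $h_i=h$. We first split it into at most $B$ *types*, so that any two units $i,j$ of one type with $\tau_i\le\tau_j$ satisfy

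$$|g_i(y)-g_j(y)|\le 2Kh/N\qquad(0\le y\le\tau_i). \tag{10}$$

Lemma 3 does this with $B=9^N$ in general and with $B=12N^5$ for the model (1).

Next, we cut $[0,h]$ into $N^2$ equal intervals and split each type according to the interval that contains $y_{i,0}$. We sort each resulting group by increasing $\tau_i$ and cut it into consecutive lists of $N$ units, the last list being possibly shorter. The $k$th unit of a list gets the offset $o_k=(k-1)h/N^2$.

Within a list, the $\tau_k$ are nondecreasing and the $y_{k,0}$ differ by at most $h/N^2$. Hence (8) holds and each list is a chain. There are at most $mBN^2$ groups, so the number of chains is at most

$$n/N+mBN^2. \tag{11}$$

**Algorithm 1** SBA: Sorted band averaging

1: Choose an integer $N\ge1$;
2: Find a feasible dispatch $q$ by linear programming and form the knots (4);
3: **if** $n\ge mBN^3$ **then**
4: &emsp; $(\mu,v)\leftarrow$ optimal solution and value of the linear surrogate (5);
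5: &emsp; Partition the units into chains as in Section III-D;
6: &emsp; Compute $\tilde p$ by (9) on every chain;
7: **else**
8: &emsp; $(\tilde p,v)\leftarrow$ optimal solution and value of the discrete surrogate;
9: **end if**
10: **return** $\tilde p$ and $\ell=v-2\Delta$.

## IV. Optimality Guarantees

We first check that the knots are fine enough. Rounding each output to a nearby knot could destroy feasibility, so we round along the cycles of a network.

**Proposition 1.** *The optimal value $v$ of either surrogate satisfies $v-2\Delta\le\check f$.*

*Proof.* Let $\check p$ be an optimal dispatch. Put $w_{i,t}=\check p_{i,t}-q_{i,t}$ for $1\le t\le T$, and $w_{i,0}=w_{i,T+1}=0$. Consider a network with nodes $(i,t)$ and $H_t$ for $0\le t\le T$, and with two kinds of arcs:

- an arc from $(i,t-1)$ to $(i,t)$ carrying $w_{i,t}$, for $1\le t\le T$;
- an arc from $H_t$ to $(i,t)$ carrying $w_{i,t+1}-w_{i,t}$, for $0\le t\le T$.

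Flow is conserved at $(i,t)$ by construction, and at $H_t$ because $\sum_iw_{i,t}=0$ for all $t$. We thus have a circulation on at most $3nT$ arcs.

By flow decomposition [15, Ch. 3], it is a sum of at most $3nT$ terms $\theta_j\chi_j$. Here $\theta_j>0$, and $\chi_j$ is a circulation with entries in $\{0,\pm1\}$ whose nonzero entries have the sign of the original flow on the same arc. Round each $\theta_j$ down to a multiple of $\delta$. On each arc, the new circulation is a multiple of $\delta$, lies between zero and the old value, and differs from that value by at most $3nT\delta=C/N$.

Let $w'_{i,t}$ be the new values on the arcs of the first kind, and put $p'=q+w'$. By conservation at the nodes $(i,t)$, the arcs of the second kind carry the increments of $w'$. Conservation at $H_0,H_1,\dots$ then gives $\sum_iw'_{i,t}=0$ for all $t$, so $p'$ satisfies (2b). Every output and every increment of $p'$ lies between the corresponding values for $q$ and $\check p$, so (2c) and (2d) hold.

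Thus $p'$ is feasible for both surrogates, and $f(p')\le\check f+\Delta$. Replacing $f_i$ by $\hat f_i$ adds at most $\Delta$. ∎

The next result is the core of the method. It holds for any chain and any horizon.

**Proposition 2.** *Let $\mu$ be a relaxed dispatch, and apply (9) to a chain.*

*(a) The outputs $\tilde p_{k,t}$ satisfy (2c) and (2d).*

*(b) For every $t$, the total $\sum_k\tilde p_{k,t}$ equals the sum of the means of the $\mu_{k,t}$.*

*(c) If $G$ is the sum of a convex function and a $K'$-Lipschitz function on $[o_1,o_r+\tau_r]$, then for every $t$,*

$$\sum_{k=1}^rW_k\,G(z_{k,t})\le\int G\,dM_t+\frac{K'}2\,(o_r+\tau_r-o_1)\max_kW_k.$$

*Proof.* (a) By (8), the measures $\nu_{1,t},\dots,\nu_{k,t}$ are carried by $(-\infty,o_k+\tau_k]$. Hence $Q_t(s)\le o_k+\tau_k$ for $s\le S_k$. Likewise, $\nu_{k,t},\dots,\nu_{r,t}$ are carried by $[o_k,\infty)$. Hence $M_t((-\infty,o_k))\le S_{k-1}$, and $Q_t(s)\ge o_k$ for $s>S_{k-1}$. So $o_k\le z_{k,t}\le o_k+\tau_k$, which is (2c).

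At $t=0$, the measures $\nu_{k,0}$ are point masses at the nondecreasing positions $o_k+y_{k,0}$. So $Q_0$ equals $o_k+y_{k,0}$ on band $k$, and $\tilde p_{k,0}=p_{k,0}$.

For each $k$, the measures $\nu_{k,t-1}$ and $\nu_{k,t}$ are the marginals of a measure carried by pairs with $\phi-1\le y'-y\le\phi$. This interval does not depend on $k$. Taking the sum with weights $W_k$ shows that $M_{t-1}$ and $M_t$ have the same property. Applying (7) in both directions gives

$$\phi-1\le Q_t(s)-Q_{t-1}(s)\le\phi\qquad\text{for all }s.$$

Averaging over band $k$ and multiplying by $W_k$ yields (2d).

(b) By (6), $\sum_kW_kz_{k,t}=\int y\,dM_t=\sum_kW_k\int y\,d\nu_{k,t}$. Undoing the changes of variable gives the claim.

(c) Let $\lambda_k$ be the oscillation of $Q_t$ on band $k$. A quantity confined to an interval of length $\lambda_k$ has standard deviation, and hence mean absolute deviation, at most $\lambda_k/2$. We use this for the Lipschitz part of $G$ and Jensen's inequality for the convex part, and obtain

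$$W_kG(z_{k,t})\le\int_{S_{k-1}}^{S_k}G(Q_t(s))\,ds+\frac{K'}2W_k\lambda_k.$$

Since $Q_t$ is nondecreasing, $\sum_k\lambda_k\le o_r+\tau_r-o_1$. Sum over $k$ and use (6). ∎

**Lemma 3.** *Each ramp class can be split, in time polynomial in the input length and $N$, into at most $B=9^N$ types that satisfy (10). For the model (1), $B=12N^5$ types suffice.*

*Proof.* Extend $g_i$ by the constant $g_i(\tau_i)$ to $[0,h]$. For $j=0,\dots,N$, compute an integer $\sigma_j$ within distance $1$ of $2N g_i(jh/N)/(Kh)$, with $\sigma_0=0$. Units with the same sequence $\sigma$ form a type.

Consecutive entries of $\sigma$ differ by at most $4$, so there are at most $9^N$ types. The costs of two units of one type differ by at most $Kh/N$ at the points $jh/N$. Their difference is $2K$-Lipschitz, and every point of $[0,h]$ is within $h/(2N)$ of such a point. This gives (10).

For the model (1),

$$g_i(y)=\alpha y^2+\beta y+\kappa\,|\sin\omega y|/\omega,$$

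where $\alpha=a_iW_i$, $\beta=2a_ip_i^{\min}+b_i$, $\kappa=d_ie_i$, and $\omega=e_iW_i$. We have $\beta,\kappa\in[0,K]$. Also $\alpha\in[0,K/h]$, because $2\alpha\tau_i=2a_iC_i\le K$.

Cut the ranges of $\alpha$ and $\beta$ into $2N$ equal intervals each. Within an interval, the corresponding term varies by at most $Kh/(2N)$ on $[0,h]$.

For the last term, put all $\omega\ge N/h$ in one cell; there the term lies in $[0,Kh/N]$. For $\omega<N/h$, cut the range of $\kappa$ into $2N$ equal intervals and the range of $\omega$ into $N^2$ equal intervals. We have $|\sin\omega y|/\omega\le h$ and

$$\Big|\frac{\partial}{\partial\omega}\frac{\sin\omega y}{\omega}\Big|=\frac1{\omega^2}\Big|\int_0^{\omega y}s\sin s\,ds\Big|\le\frac{h^2}2.$$

So the last term varies by at most $Kh/N$ within each cell. The three variations add up to $2Kh/N$, and there are $4N^2(2N^3+1)\le12N^5$ combinations. ∎

**Theorem 4.** *For every relaxed dispatch $\mu$ and every integer $N\ge1$, lines 5 and 6 of Algorithm 1 produce a feasible dispatch $\tilde p$ with*

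$$f(\tilde p)\le F(\mu)+KCT\,\big(14\,n/N+2mBN^2\big). \tag{12}$$

*Consequently, $(\check f-L)/(KCnT)\to0$ as $n/m\to\infty$, uniformly in all other data. For the model (1),*

$$\check f-L\le52\,(m/n)^{1/8}\,KCnT.$$

*Proof.* Feasibility follows from parts (a) and (b) of Proposition 2, summed over the chains.

Fix a period and a chain of $r\le N$ units. Let $G$ be $g_r$, extended by constants to a $K$-Lipschitz function on $\mathbb R$. By (10) and $0\le o_k\le h/N$,

$$|g_k(y-o_k)-G(y)|\le3Kh/N\qquad(o_k\le y\le o_k+\tau_k).$$

The rounded cost of the chain exceeds its relaxed cost by

$$\sum_kW_k\,g_k(z_{k,t}-o_k)-\sum_kW_k\int g_k(y-o_k)\,d\nu_{k,t}(y).$$

Replace $g_k(\cdot-o_k)$ by $G$ in both sums, and apply Proposition 2(c) with $o_r+\tau_r-o_1\le2h$. Since $hW_k<2C_k\le2C$, the excess is at most

$$\frac{6Kh}N\sum_kW_k+Kh\max_kW_k\le\frac{12KCr}N+2KC.$$

Summing over the periods and the chains, with (11), gives (12).

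Taking the infimum over $\mu$ yields $(\check f-L)/(KCnT)\le14/N+2BN^2m/n$ for every $N$. This proves the limit. For the model (1), take $N=\lfloor(n/m)^{1/8}\rfloor$, which is at least $\frac12(n/m)^{1/8}$. The two terms are then at most $28(m/n)^{1/8}$ and $24(m/n)^{1/8}$. ∎

We can now state the main result.

**Theorem 5.** *For every feasible instance of (2) and every integer $N\ge1$, SBA returns a feasible dispatch $\tilde p$ and a number $\ell$ such that*

$$\ell\le\check f\le f(\tilde p)\le\ell+\frac{19}N\,KCnT.$$

*If $n\ge mBN^3$, its running time is polynomial in the input length and $N$. In all cases, it is at most such a polynomial times $(3nTN+1)^{2mBN^3}$. In particular, for fixed $m$ and $\varepsilon>0$, a certified error of at most $\varepsilon KCnT$ is reached in polynomial time.*

*Proof.* Proposition 1 gives $\ell\le\check f$.

If $n\ge mBN^3$, then $2mBN^2\le2n/N$. By Theorem 4, $\tilde p$ is feasible and

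$$f(\tilde p)\le F(\mu)+16\Delta\le v+17\Delta=\ell+19\Delta.$$

The work consists of two linear programs of polynomial size, the construction of the chains, and the sorting and summation in (9).

Otherwise, $\tilde p$ is feasible by definition, and $f(\tilde p)\le v+\Delta=\ell+3\Delta$. The layered graph has at most $T(3nTN+1)^{2n}$ arcs, and $n<mBN^3$.

For the last claim, take $N=\lceil19/\varepsilon\rceil$. ∎

**Corollary 6.** *Suppose that $R_i^+=R_i^-$ for all $i$, and fix $\varepsilon>0$. A feasible dispatch with certified error at most $\varepsilon KCnT$ can be computed*

*(a) in polynomial time, if $\max_i\tau_i/\min_i\tau_i$ is bounded by a constant;*

*(b) in time $(2nT)^{O(\log 2T)}$ times a polynomial, with no further assumption.*

*Proof.* Part (a) follows from (3) and Theorem 5.

For (b), intersect the range of unit $i$ with $[p_{i,0}-TR_i^-,\,p_{i,0}+TR_i^+]$. Then lower its ramp limits to the length of the new range if they exceed it. The feasible set is unchanged, and $K$ and $C$ do not increase. Now $1/2\le\tau_i\le T$, so $m\le2+\lceil\log_2T\rceil$. Apply Theorem 5 with $B=9^N$. ∎

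The constants become small when the fleet consists of copies of a few generators, as in the enlarged benchmarks obtained by replicating a test system.

**Corollary 7.** *Suppose that every unit is a copy of one of $J$ generators with costs (1). Copies share their costs and limits but may have different initial outputs. Then every relaxed dispatch can be rounded to a feasible dispatch at an extra cost of at most $\frac T2\sum_{j=1}^Jd_je_jC_j$, whatever the number of copies.*

*Proof.* The copies of generator $j$, sorted by initial output, form a chain with zero offsets. Apply Proposition 2 with $G=g_j$ and $K'=d_je_j$, and use $\tau_jW_j=C_j$. ∎

## V. Limits of the Guarantees

The following instances use costs of the form (1), with $p_i^{\min}=p_{i,0}=0$. In the two reductions, $\pi$ may be replaced by a rational approximation with polynomially many bits. This changes every total cost by less than any prescribed inverse polynomial.

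### A. Case 1: A Single Ramp Class

**Proposition 8.** *Unless P = NP, no algorithm reaches error $\varepsilon KCnT$ in time polynomial in the input length and $1/\varepsilon$, even for $m=1$ and symmetric ramp limits.*

*Proof.* Given $n=3T$ positive integers $s_i$ with sum $TA$, where $A$ is an integer and $T\ge2$, it is strongly NP-complete to decide whether they can be split into $T$ sets of sum $A$ [17]. Put

$$R_i^\pm=s_i,\quad p_i^{\max}=(T-1)s_i,\quad f_i(x)=s_i|\sin(\pi x/s_i)|,\quad D_t=t(T-1)A.$$

There is one ramp class, and $p_{i,t}=t(T-1)s_i/T$ is feasible.

The last demand forces every unit to its upper limit. In any feasible dispatch, the shortfalls $s_i-(p_{i,t}-p_{i,t-1})$ are therefore nonnegative, add up to $s_i$ over $t$, and add up to $A$ over $i$. The cost is zero exactly when all outputs of unit $i$ are multiples of $s_i$, that is, when each unit takes its whole shortfall in one period. Hence $\check f=0$ if and only if the required split exists.

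Now suppose that a feasible $p$ has $f(p)<1$. Since $f_i(x)\ge2\,\mathrm{dist}(x,s_i\mathbb Z)$, rounding all outputs to the nearest multiples of $s_i$ moves them by less than $1/2$ in total. By integrality, the rounded dispatch still satisfies (2b)–(2d), and its cost is zero. So $\check f=0$ or $\check f\ge1$. Since $KCnT$ is polynomial in the unary input length, an inverse-polynomial $\varepsilon$ separates the two cases. ∎

### B. Case 2: Many Ramp Ratios

**Proposition 9.** *For every $n$ and every $c<1/\pi^2$, there is an instance with $m=n$ and $\check f-L\ge c\,KCnT$.*

*Proof.* For a large even integer $E$, put $T=n(E+1)$ and

$$R_i^+=i/n,\quad R_i^-=1-i/n,\quad p_i^{\max}=E/2+i,\quad f_i(x)=|\sin(\pi x/p_i^{\max})|.$$

Write each increment as $u_{i,t}-R_i^-$, with $u_{i,t}\in[0,1]$.

The horizon consists of $E$ cycles of $n$ steps, followed by $n$ steps in which all $u_{i,t}=1$. The steps of a cycle are labeled $k=n,n-1,\dots,1$. At step $k$, unit $i$ takes $u=1$ if $i<k$, takes $u=0$ if $i>k$, and takes a value $\theta\in[0,1]$ if $i=k$.

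In each cycle, unit $i$ first rises by at most $i$ and then falls, with net gain $\theta$. Hence any sequence of values $\theta$ with sum $E/2$ respects the limits and ends at $p_i^{\max}$. Let $\bar p$ be the dispatch with $\theta=1/2$ throughout, and put $D_t=\sum_i\bar p_{i,t}$.

We claim that $\bar p$ is the only feasible dispatch. The demands fix $U_t=\sum_iu_{i,t}$. The last demand also forces every unit to its upper limit, and so fixes $\sum_tu_{i,t}$ for every $i$. Any feasible dispatch satisfies

$$\sum_{i\le j}u_{i,t}\le\min(j,U_t)\qquad\text{for all }j,t,$$

and $\bar p$ satisfies this with equality. Summing over $t$ shows that equality always holds, which determines $u$.

In a relaxed dispatch, each unit can instead mix two trajectories with equal weights. One takes $\theta=1$ in the first $E/2$ cycles and $\theta=0$ in the others, and the second does the reverse. Their mean is $\bar p_i$.

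As $E\to\infty$, the three trajectories, divided by $p_i^{\max}$ and viewed as functions of $s=t/T$, converge uniformly to $s$, $\min(2s,1)$, and $\max(2s-1,0)$. Their costs per period tend to $2/\pi$, $1/\pi$, and $1/\pi$. Finally, $KC\to\pi$ for $K=\max_i\pi/p_i^{\max}$. ∎

### C. Case 3: Time-Dependent Ramp Limits

**Proposition 10.** *If the ramp limits may depend on $t$, there is an $\varepsilon_0>0$ for which reaching error $\varepsilon_0KCnT$ is NP-hard.*

*Proof.* We use Petrank's theorem on bounded three-dimensional matching [18]. An instance consists of $3r$ elements and $E$ triples, with each element in a bounded number of triples, so that $E=O(r)$. For some constant $\gamma>0$, it is NP-hard to distinguish instances with $r$ disjoint triples from instances with at most $(1-\gamma)r$ disjoint triples.

For each triple $A$, create a main unit with range $[0,3]$ and cost $|\sin(\pi x/3)|$. For each $e\in A$, create an auxiliary unit $(A,e)$ with range $[0,1]$ and zero cost. In each period, the units named below may move freely, and all other units have ramp limits zero. The periods are, in order:

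1. One period per triple, in which its four units may move and the demand rises by $3$.
2. $E+3r+1$ idle periods, which make up half of the horizon.
3. One period per element $e$, in which the units $(A,e)$ may move and the demand falls by $1$.
4. One period in which the main units may move and the demand falls to $0$.

Let $x_A$ and $y_{A,e}$ be the outputs during the idle periods. Feasibility amounts to the range constraints and

$$x_A+\sum_{e\in A}y_{A,e}=3,\qquad\sum_{A\ni e}y_{A,e}=1.$$

If there are $r$ disjoint triples, taking $x_A=0$ on these triples and $x_A=3$ on the others gives cost zero. In particular, an infeasible instance, which a linear program detects, has no such family.

Suppose that the instance is feasible and that at most $(1-\gamma)r$ triples are disjoint. A triple with $x_A<1/2$ has all its $y_{A,e}>1/2$, so such triples are pairwise disjoint. Every other triple satisfies $3-x_A\le5\,\mathrm{dist}(x_A,\{0,3\})$. Since $\sum_A(3-x_A)=3r$, we get

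$$\sum_A\mathrm{dist}(x_A,\{0,3\})\ge3\gamma r/5.$$

On $[0,3]$ we have $|\sin(\pi x/3)|\ge\frac23\,\mathrm{dist}(x,\{0,3\})$. Each idle period therefore costs at least $2\gamma r/5$, and $\check f\ge\gamma rT/5$. This is a constant fraction of $KCnT$, because $n=4E=O(r)$ and $KC$ is a constant. ∎

## VI. Conclusion

For a bounded number of ramp classes, the lossless dynamic ELDP with VPE and time-independent costs and limits can be solved in polynomial time to any fixed accuracy on the scale $KCnT$. The dispatch is exactly feasible and comes with a lower bound, as in the static method of [1]. For a large fleet, a linear surrogate followed by sorting and averaging is enough, however long the horizon and however tight the ramp limits.

These are complexity results, and we report no experiments. The constants in Theorems 4 and 5 are too large to predict practical performance. The rounding (9), however, is cheap and feasible for any partition into chains, and its actual loss can be computed on each instance.

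The main question left open is whether a polynomial-time scheme exists for time-independent data with an unbounded number of ramp classes. Proposition 9 shows that it could not rely on the Lagrangian bound alone. Transmission losses are also outside the present analysis.

## References

[1] P.-A. Absil, B. Sluysmans, and N. Stevens, "MIQP-based algorithm for the global solution of economic dispatch problems with valve-point effects," in *Proc. Power Systems Computation Conference*, 2018.

[2] D. C. Walters and G. B. Sheblé, "Genetic algorithm solution of economic dispatch with valve point loading," *IEEE Transactions on Power Systems*, vol. 8, no. 3, pp. 1325–1332, 1993.

[3] M. Q. Wang, H. B. Gooi, S. X. Chen, and S. Lu, "A mixed integer quadratic programming for dynamic economic dispatch with valve point effect," *IEEE Transactions on Power Systems*, vol. 29, no. 5, 2014.

[4] S. Pan, J. Jian, and L. Yang, "A mixed integer linear programming method for dynamic economic dispatch with valve point effect," 2017, arXiv:1702.04937.

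[5] J. P. Pedroso, M. Kubo, and A. Viana, "Unit commitment with valve-point loading effect," preprint, 2014.

[6] L. Van Hoorebeeck, P.-A. Absil, and A. Papavasiliou, "MILP-based algorithm for the global solution of dynamic economic dispatch problems with valve-point effects," in *Proc. IEEE PES General Meeting*, 2019.

[7] L. Van Hoorebeeck, P.-A. Absil, and A. Papavasiliou, "Global solution of economic dispatch with valve point effects and transmission constraints," *Electric Power Systems Research*, vol. 189, 2020.

[8] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Mathematics of Operations Research*, vol. 1, no. 3, pp. 225–245, 1976.

[9] D. P. Bertsekas and N. R. Sandell, Jr., "Estimates of the duality gap for large-scale separable nonconvex optimization problems," in *Proc. IEEE Conference on Decision and Control*, 1982.

[10] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Computational Optimization and Applications*, vol. 64, pp. 355–378, 2016.

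[11] B. Dubois-Taine and A. d'Aspremont, "Frank-Wolfe meets Shapley-Folkman: a systematic approach for solving nonconvex separable problems with linear constraints," 2024, arXiv:2406.18282.

[12] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM Journal on Optimization*, vol. 28, no. 2, pp. 1121–1150, 2018.

[13] F. Santambrogio, *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

[14] B. Knueven, J. Ostrowski, and J.-P. Watson, "Exploiting identical generators in unit commitment," *IEEE Transactions on Power Systems*, vol. 33, no. 4, pp. 4496–4507, 2018.

[15] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[16] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *Journal of the ACM*, vol. 37, no. 4, pp. 843–862, 1990.

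[17] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.

[18] E. Petrank, "The hardness of approximation: gap location," *Computational Complexity*, vol. 4, pp. 133–157, 1994.
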